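# On the worst-case residual in output consensus of heterogeneous dynamical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap inequalities between adjacent subsystems lead to consensus estimates with an additive residual, caused by the biases in those inequalities. We ask how large this residual has to be. The subsystems are well posed and incrementally output-feedback passive, and may be nonlinear and time-varying. The couplings are time-varying or sector-bounded, and only a sufficiently large lower gain is prescribed. On every connected graph with positive edge biases, we determine the worst-case residual exactly, in terms of the cheapest resistor circuit over the graph whose Kron reduction is uniform. We then estimate it within a factor of 17 from shortest-path distances. On bounded-degree expanders with $n$ nodes and unit biases it has order $\sqrt n\log n$, whereas affine subsystems, or a fixed range of gains, give $O(\sqrt n)$.

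## 1. Introduction

Input-output methods allow the consensus of a network to be certified without a detailed model of its subsystems. For identical incrementally output-feedback passive subsystems, Scardovi et al. (2010) showed that it is enough for the sum of the passivity index and the algebraic connectivity to be positive. Their proof adds up the incremental passivity inequality over all pairs of nodes, adjacent or not.

For non-identical subsystems, Su et al. (2024) introduced a gap inequality, with an index and a bias, which is imposed only on the edges. Under a similar spectral condition, they bounded the disagreement of the outputs by a multiple of the disagreement of the inputs plus a constant. We call this constant the *residual*. Su et al. (2026) treated sector-bounded couplings under a more general edge inequality, which they relate to the mutual cocoercivity of Alekajbaf and Scardovi (2015).

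In the estimates of Su et al. (2024, 2026), the residual comes from a sum of the edge biases, and no lower bound is given. Yet it is the only term left when there is no disturbance. To find its true size, one must know what the edge inequalities imply about subsystems that are not neighbours, and what they fail to imply. We know of no earlier work on this question.

For well-posed subsystems that are individually incrementally output-feedback passive without bias, and for positive edge biases, we obtain the following.

1. Gap inequalities compose by Kron reduction. This rule describes, up to closure, all the pairwise passivity deficits that can occur (Theorem 1).
2. On every connected graph, the best bias in the all-pairs inequality is within a universal factor of a sum of squared path distances (Theorem 2).
3. This bias gives the exact worst-case residual over time-varying, or sector-bounded, couplings with a prescribed lower gain that satisfies the spectral condition (Theorem 3). On bounded-degree expanders with unit biases, nonlinear subsystems are worse than affine ones by a factor of order at least $\log n$ (Corollary 1).

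## 2. Preliminaries

### 2.1 Notation

Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$, $\operatorname{sym}X=\frac12(X+X^T)$ and $a_+=\max\{a,0\}$. The space $\mathbf L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$. We write $\langle x,y\rangle_T=\int_0^Tx^Ty\,dt$ and $\|x\|_T^2=\langle x,x\rangle_T$. Subsystem signals are scalar, and $U,Y,W$ denote their stacked vectors.

### 2.2 Graph Theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected simple graph with $n\ge2$ nodes and $p$ edges. Its incidence matrix $D$ has columns $D_e$, and $L=DD^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

Each edge carries a *bias* $b_{ij}=b_{ji}>0$, and we put $b_{ii}=0$. Let $b_{\min}$ and $b_\Sigma$ be the minimum and the sum of the edge biases. Let $\operatorname{dist}$ be the path metric with edge lengths $\sqrt{b_{ij}}$, and define
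$$R=\min_{o\in\mathcal N}\Big(\sum_{i\in\mathcal N}\operatorname{dist}(o,i)^2\Big)^{1/2}.$$

A *weighted Laplacian* $M$ on $\mathcal N$ has weights $m_{ij}=-M_{ij}\ge0$ on arbitrary pairs $i\ne j$. For example, $\Pi$ has all weights $1/n$. An *array* is a real symmetric matrix $q=(q_{ij})$ with zero diagonal, and $M[q]:=\sum_{i<j}m_{ij}q_{ij}$.

A *circuit over $\mathcal G$* is a finite resistor network with link conductances $c_e>0$ and the following structure.

- Its vertices include the nodes of $\mathcal G$, called terminals, and every vertex is connected to some terminal.
- Each vertex $v$ has a label $\ell(v)\in\mathcal N$, with $\ell(i)=i$ at the terminals.
- The two ends of a link $e$ have equal or adjacent labels $i,j$. We set $b_e=b_{ij}$.

The *cost* of the circuit is $\sum_ec_eb_e$.

Let $h_i$ be the potential that equals $1$ at terminal $i$, vanishes at the other terminals, and obeys Kirchhoff's current law elsewhere. Then $h_i\ge0$ and $\sum_ih_i=1$. The *Kron reduction* is the matrix $K$ whose $i$th column lists the terminal currents of $h_i$. It is a weighted Laplacian (Dörfler and Bullo, 2013). Dirichlet's principle states that, for any function $\varphi$ from the vertices to a Hilbert space,
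$$\sum_{e=vv'}c_e\|\varphi(v)-\varphi(v')\|^2\ge\sum_{i<j}k_{ij}\|\varphi(i)-\varphi(j)\|^2,\tag{1}$$
with equality for $\varphi=\sum_ih_i\,\varphi(i)$.

Let $\mathcal B(M)$ be the infimum of the costs of circuits with Kron reduction $M$. An array $q$ is *feasible* if $K[q]$ is at most the cost for every circuit, where $K$ is the Kron reduction of that circuit.

### 2.3 Passivity

Fix $\gamma\in\mathbb R$. Given input-output trajectories $(u_i,y_i)$, $i\in\mathcal N$, and $T\ge0$, their *deficit array* is
$$q_{ij}=\gamma\|y_i-y_j\|_T^2-\langle y_i-y_j,u_i-u_j\rangle_T.$$
Thus $M[q]=\langle MY,\gamma Y-U\rangle_T$. For $\kappa>0$ we use the classical wave variables (cf. Minty, 1962)
$$x=u-\gamma y+\kappa y,\qquad z=u-\gamma y-\kappa y.$$
They satisfy
$$\|z_i-z_j\|_T^2-\|x_i-x_j\|_T^2=4\kappa q_{ij}.\tag{2}$$

### Problem Formulation

Causal operators $H_i:\mathbf L_{2e}\to\mathbf L_{2e}$ are interconnected by
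$$y_i=H_iu_i,\qquad U=W-D\Psi(t)D^TY.\tag{3}$$
The gain matrix $\Psi(t)$ is diagonal, measurable and bounded, with $\Psi(t)\succcurlyeq\alpha I$. Throughout, $\alpha>0$ is fixed and
$$\gamma+\alpha\lambda_2>0.$$
Constant $\Psi$ gives the model of Su et al. (2024). Static odd couplings $\vartheta_e$ with $\alpha\le\vartheta_e(s)/s\le\bar\alpha<\infty$ take the form (3) along each solution.

The consensus estimate is
$$\|D^TY\|_T\le\rho\|D^TW\|_T+\varepsilon\quad\text{for all solutions in }\mathbf L_{2e}\text{ and all }T\ge0.\tag{4}$$
The *worst-case residual* of a class of networks is the infimum of those $\varepsilon$ for which each network in the class satisfies (4) with some $\rho$. We seek this number when only $\mathcal G$, $\gamma$, $\alpha$ and the biases are prescribed.

## 3. Main Result

We call a family $(H_i)$ of causal operators *admissible* if it satisfies the next two assumptions.

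**Assumption 1.** Whenever $(i,j)\in\mathcal E$ or $i=j$,
$$\langle H_iu-H_jv,u-v\rangle_T\ge\gamma\|H_iu-H_jv\|_T^2-b_{ij}\qquad\forall u,v\in\mathbf L_{2e},\ T\ge0.$$

**Assumption 2.** For some $k>-\gamma$, every $I+kH_i$ maps $\mathbf L_{2e}$ onto $\mathbf L_{2e}$.

**Remark 1.** On the edges, Assumption 1 is the gap inequality of Su et al. (2024), with $b_{ij}=-\beta_{ij}$ and with $\gamma$ a common lower bound for the indices. For $i=j$ it is the bias-free property used by Scardovi et al. (2010). Assumption 2 is what we mean by well-posedness: each subsystem, closed with the static gain $k$, has a solution for every input.

We begin with three lemmas.

**Lemma 1.**

(a) $\mathcal B$ is finite, and $\mathcal B(\Pi)\le R^2$.

(b) If all weights of $M$ are positive, some feasible $q$ satisfies $M[q]=\mathcal B(M)$.

(c) A circuit of cost $C$ satisfies $\sum_{i<j}k_{ij}\le C/b_{\min}$.

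*Proof.* (a) Copy a shortest path from $i$ to $j\neq i$, and give each of its links the conductance $\operatorname{dist}(i,j)/\sqrt{b_e}$. This chain has series conductance $1$ and cost $\operatorname{dist}(i,j)^2$. Scaling a circuit scales its Kron reduction and its cost, and gluing two circuits at the terminals adds them. Hence $\mathcal B$ is finite, positively homogeneous and convex.

Now take a new vertex labelled $o$. Join it to each terminal $i\ne o$ by such a chain, and to terminal $o$ by a unit link of zero cost. This star has Kron reduction $\Pi$ and cost $\sum_i\operatorname{dist}(o,i)^2$.

(b) The point $M$ is interior to the orthant of weights, so $\mathcal B$ has a subgradient $q$ there. By homogeneity, $M[q]=\mathcal B(M)$ and $K[q]\le\mathcal B(K)$ for all $K$.

(c) Apply (1) to the map that sends $v$ to the $\ell(v)$th unit vector of $\mathbb R^n$. ∎

**Lemma 2.** Every deficit array of an admissible family is feasible.

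*Proof.* Take $\kappa=k+\gamma$, so that $x=u+ky$. Fix a circuit of cost $C$ and put $x_v=\sum_ih_i(v)x_i$. By Assumption 2, $x_v$ is the wave of some trajectory of $H_{\ell(v)}$. Let $z_v$ be the other wave of that trajectory. At the terminals use the given trajectories. By (1), (2) and Assumption 1,
$$\begin{aligned}\sum_{i<j}k_{ij}\|z_i-z_j\|_T^2&\le\sum_{e=vv'}c_e\|z_v-z_{v'}\|_T^2\\&\le\sum_{e=vv'}c_e\|x_v-x_{v'}\|_T^2+4\kappa C=\sum_{i<j}k_{ij}\|x_i-x_j\|_T^2+4\kappa C.\end{aligned}$$
By (2), this says that $K[q]\le C$. ∎

The converse requires subsystems that are defined for all inputs. The first step below adapts the duality method of Ball (1992) for Lipschitz extension.

**Lemma 3.** Let $\xi_i,\eta_i\in\mathcal H:=L_2[0,1)$, and suppose that the array $q_{ij}=-\langle\xi_i-\xi_j,\eta_i-\eta_j\rangle$ is feasible. Let $0<\theta<1$. For every sufficiently large integer $N$, some admissible family has the trajectories
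$$y_i(t)=\frac{\theta}{\sqrt N}\,\eta_i(t\bmod1),\qquad u_i(t)-\gamma y_i(t)=\frac{\theta}{\sqrt N}\,\xi_i(t\bmod1)\qquad(t<N),$$
with $u_i=y_i=0$ for $t\ge N$.

*Proof.* Fix $\kappa>|\gamma|$, and put $x_i=\xi_i+\kappa\eta_i$ and $z_i=\xi_i-\kappa\eta_i$. Let $\mathcal Z$ be the convex hull of the $z_i$, which is compact.

*Step 1: extension.* We construct maps $S_i:\mathcal H\to\mathcal Z$ with $S_ix_i=z_i$ and
$$\|S_ix-S_jx'\|^2\le\|x-x'\|^2+4\kappa b_{ij}\quad\text{whenever }(i,j)\in\mathcal E\text{ or }i=j.\tag{5}$$
Let $F\subset\mathcal H\times\mathcal N$ be a finite set containing the points $(x_i,i)$, which serve as terminals. Write its elements as $v=(x_v,\ell(v))$, and link any two whose labels are equal or adjacent. For $\zeta:F\to\mathcal Z$ with $\zeta(x_i,i)=z_i$, and for a link $e=vv'$, set
$$G_e(\zeta)=\|\zeta(v)-\zeta(v')\|^2-\|x_v-x_{v'}\|^2-4\kappa b_e.$$
Any positive conductances make $F$ a circuit. For $\zeta=\sum_ih_iz_i$, (1) and feasibility give
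$$\sum_ec_eG_e(\zeta)\le4\kappa\Big(K[q]-\sum_ec_eb_e\Big)\le0.$$
By continuity, $\min_\zeta\sum_ec_eG_e(\zeta)\le0$ for every probability vector $c$. Each $G_e$ is continuous and convex on a compact convex set. The minimax theorem therefore gives a single $\zeta$ with $G_e(\zeta)\le0$ for all $e$.

Thus any finitely many of the constraints (5) can be met. Compactness of the product $\mathcal Z^{\mathcal H\times\mathcal N}$ gives the maps $S_i$.

*Step 2: causality.* Put $s=\theta/\sqrt N$. Let $x^{[m]}\in\mathcal H$ denote the part of a signal $x$ on $[m,m+1)$. Define $z=\mathbf S_ix$ by
$$z^{[0]}=sz_i,\qquad z^{[m]}=sS_i(x^{[m-1]}/s)\ \ (1\le m<N),\qquad z^{[m]}=0\ \ (m\ge N).$$
For equal or adjacent $i,j$ and every $T$, (5) yields
$$\|\mathbf S_ix-\mathbf S_jx'\|_T^2\le\|x-x'\|_T^2+\theta^2\Big(4\kappa b_{ij}+\frac{\|z_i-z_j\|^2}{N}\Big).$$
The last term vanishes if $i=j$. On the edges it is at most $4\kappa b_{ij}$ once $N$ is large.

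Define $H_i$ by
$$2\kappa u=(\kappa+\gamma)x+(\kappa-\gamma)\mathbf S_ix,\qquad2\kappa H_iu=x-\mathbf S_ix.$$
Each block of $\mathbf S_ix$ depends only on earlier blocks of $x$. Hence the first equation determines $x$ from $u$ uniquely and causally. The waves of $H_i$ are $x$ and $\mathbf S_ix$, so Assumption 1 follows from (2). Every $x$ occurs, which is Assumption 2 with $k=\kappa-\gamma$.

The required trajectory comes from $x(t)=sx_i(t\bmod1)$ for $t<N$ and $x(t)=0$ afterwards. ∎

For identical subsystems without bias, $\langle\Pi Y,U\rangle_T\ge\gamma\|\Pi Y\|_T^2$ (Scardovi et al., 2010, Lemma 1). The case $M=\Pi$ of the next theorem is the sharp heterogeneous form of that inequality.

**Theorem 1.** The closure of the set of deficit arrays of admissible families is the set of feasible arrays. If all weights of $M$ are positive, then $\mathcal B(M)$ is the least constant $\beta$ such that
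$$\langle MY,U\rangle_T\ge\gamma\langle MY,Y\rangle_T-\beta$$
for all admissible families, all inputs $U$ and all $T\ge0$.

*Proof.* The feasible set is closed, so Lemma 2 gives one inclusion. Conversely, let $q$ be feasible. Choose orthonormal $\eta_i\in\mathcal H$ and put $\xi_i=\frac12\sum_jq_{ij}\eta_j$. Then $-\langle\xi_i-\xi_j,\eta_i-\eta_j\rangle=q_{ij}$. By Lemma 3 with $T=N$, the array $\theta^2q$ is a deficit array for every $\theta\in(0,1)$. The second claim now follows from Lemma 1(b). ∎

The definition of $\mathcal B(\Pi)$ involves circuits of unbounded size, in which many terminals may share the same links. We show next that such sharing improves on the star of Lemma 1 by at most a constant factor.

**Theorem 2.** For every connected graph and all positive edge biases,
$$\frac R{17}\le\sqrt{\mathcal B(\Pi)}\le R.$$

*Proof.* The upper bound is Lemma 1(a). For the lower bound, fix a circuit with Kron reduction $\Pi$ and cost $C$. Then $C>0$ by Lemma 1(c). Put $r=\sqrt{8C/n}$. We shall find a ball of radius $5r$ that contains more than $n/8$ terminals.

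*Step 0: identities.* Regard each link as a unit interval, and extend the $h_i$ linearly along it. For a function $F$ on the links, write $\int F=\sum_ec_e\int_0^1F|_e$. For functions that are Lipschitz on the links and continuous at the vertices, put $E(\varphi,\psi)=\int\varphi'\psi'$. Let $\operatorname{av}\varphi$ be the mean of $\varphi$ over the terminals.

Since $h_i'$ is constant on each link, Kirchhoff's law and $K=\Pi$ give
$$E(h_i,\varphi)=\varphi(i)-\operatorname{av}\varphi.\tag{6}$$
For $i\ne j$, the product rule then gives
$$\int h_j(h_i')^2=E(h_i,h_ih_j)-\tfrac12E(h_j,h_i^2)=\frac1{2n}.\tag{7}$$

Let $f_i(v)=\operatorname{dist}(i,\ell(v))$, extended linearly along the links, and let $l=\sqrt{b_e}$ on link $e$. Then
$$|f_i'|\le l,\qquad\int l^2=C,\qquad f_i+f_j\ge\operatorname{dist}(i,j).$$
Define
$$\delta_i=\frac{\#\{j:\operatorname{dist}(i,j)<2r\}}n,\qquad\omega_i=\min\Big\{1,\frac{h_i}{\delta_i}\Big\},\qquad g_i=\int_0^{h_i}\Big(1-\frac s{\delta_i}\Big)_+ds.$$
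Then $0<\delta_i\le1$, $g_i'=(1-\omega_i)h_i'$ and $0\le g_i\le\min\{h_i,\delta_i/2\}$. Introduce the positive linear functional
$$\sigma_i(\varphi)=\frac1{\delta_i}\int\mathbb 1_{\{h_i<\delta_i\}}\,\varphi\,(h_i')^2.$$
Applying (6) to $\omega_i\varphi$ gives
$$\sigma_i(\varphi)+\int\omega_ih_i'\varphi'=\Big(1-\frac1n\Big)\varphi(i).\tag{8}$$
In particular $\sigma_i(1)\le1$. Subtracting (8) from (6) gives
$$E(g_i,\varphi)=\sigma_i(\varphi)-\operatorname{av}\varphi+\frac{\varphi(i)}n.\tag{9}$$
The current of $h_i$ has now been split into two parts. The part $\omega_ih_i'$ runs from terminal $i$ to the measure $\sigma_i$, and the part $g_i'$ runs from there to the other terminals.

*Step 1: most of $\sigma_i$ lies near $i$, on average.* Let
$$F_1=\sum_i\mathbb 1_{\{f_i<r\}}\,\omega_i|h_i'|.$$
Terms $i$ and $j$ can overlap only if $\operatorname{dist}(i,j)<2r$. Moreover,
$$2\omega_i\omega_j|h_i'||h_j'|\le\omega_j(h_i')^2+\omega_i(h_j')^2.$$
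Use $\omega_j\le h_j/\delta_j$, (6) and (7), and note that at most $n\delta_j$ terminals $i$ satisfy $\operatorname{dist}(i,j)<2r$. This gives
$$\int F_1^2\le\sum_iE(h_i,h_i)+\sum_j\ \sum_{i\ne j:\ \operatorname{dist}(i,j)<2r}\frac1{2n\delta_j}\le\frac{3n}2.$$
Put $\psi_i=(1-f_i/r)_+$. Then $|\psi_i'|\le(l/r)\mathbb 1_{\{f_i<r\}}$ almost everywhere. By (8) and the Cauchy–Schwarz inequality,
$$\sum_i\sigma_i(\psi_i)\ge n-1-\frac1r\int lF_1\ge n-1-\frac{\sqrt3}4n.\tag{10}$$

*Step 2: the remaining currents, grouped into clusters.* Partition the terminals greedily, as in Vitali's covering lemma. Choose an unassigned terminal $o$ with the largest $\delta_o$. Form a cluster $J$, with centre $o_J=o$, from all unassigned terminals at distance less than $4r$ from $o$, and repeat. Then $\delta_i\le\delta_{o_J}$ for $i\in J$. The open balls of radius $2r$ about the centres are disjoint, so $\sum_J\delta_{o_J}\le1$.

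For $j\ne i$, (9) and (6) give
$$\sigma_i(h_j)-\frac1n=E(g_i,h_j)=-\operatorname{av}g_i\le0.$$
Hence $\sigma_i(g_j)\le\sigma_i(h_j)\le1/n$. Also $\sigma_i(g_i)\le\delta_i/2$.

Let $g_J=\sum_{i\in J}g_i$. Since $g_J\ge0$, we have $\operatorname{av}g_J\ge g_J(i)/n$. So (9) gives
$$E(g_J,g_J)\le\sum_{i\in J}\sigma_i(g_J)\le|J|\Big(\frac{\delta_{o_J}}2+\frac{|J|}n\Big).$$
For $F_2=\sum_J|g_J'|$, the Cauchy–Schwarz inequality now yields
$$\int F_2^2\le n\sum_J\frac{E(g_J,g_J)}{|J|}\le\frac{3n}2.\tag{11}$$

*Step 3: a large ball.* Let $\psi_J=\max_{i\in J}\psi_i$. Then $|\psi_J'|\le l/r$, and $\psi_J=1$ on $J$. For $i\in J$, positivity gives $\sigma_i(\psi_J)\ge\sigma_i(\psi_i)$. By (11), (9) and (10),
$$\begin{aligned}\frac{\sqrt3}4n\ge\sum_JE(g_J,\psi_J)&=\sum_J\sum_{i\in J}\sigma_i(\psi_J)-\sum_J|J|\operatorname{av}\psi_J+1\\&\ge n-\frac{\sqrt3}4n-\sum_J|J|\operatorname{av}\psi_J.\end{aligned}$$
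Some cluster therefore has $\operatorname{av}\psi_J\ge1-\sqrt3/2>1/8$. Let $o$ be its centre. Since $\psi_J\le1$, and $\psi_J(j)>0$ implies $f_o(j)<5r$, more than $n/8$ terminals satisfy $f_o(j)<5r$.

By (1),
$$\sum_j\big(f_o(j)-\operatorname{av}f_o\big)^2\le C=\frac{nr^2}8.$$
This forces $\operatorname{av}f_o\le6r$. Consequently $R^2\le\sum_jf_o(j)^2\le C+36nr^2=289C$. ∎

We now return to the closed loop. Define
$$\chi=\max_{2\le m\le n}\frac{\lambda_m}{\gamma+\alpha\lambda_m},\qquad\rho_0=\sqrt{\frac{\chi}{\lambda_2(\gamma+\alpha\lambda_2)}}.$$
The next theorem gives an estimate (4) whose constants do not involve the largest gain and whose residual cannot be reduced.

**Theorem 3.** Let $\gamma+\alpha\lambda_2>0$. The class of networks (3) with admissible subsystems and bounded time-varying gains $\Psi(t)\succcurlyeq\alpha I$ has worst-case residual
$$\varepsilon_*=\sqrt{\chi\,\mathcal B(\Pi)},\qquad\text{so that}\qquad\frac{\sqrt\chi\,R}{17}\le\varepsilon_*\le\sqrt\chi\,R.$$
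Every such network satisfies (4) with $\rho=\rho_0$ and $\varepsilon=\varepsilon_*$. The worst-case residual is the same for static odd couplings with lower sector bound $\alpha$ and arbitrary finite upper sector bound.

*Proof.* Write $B=\mathcal B(\Pi)$ and $A=\alpha L+\gamma\Pi$. The matrix $A$ is positive definite on $\mathbf 1^\perp$. Let $A^+$ be its pseudoinverse, put $\|Y\|_A^2=\langle Y,AY\rangle_T$, and define $\|W\|_{A^+}$ likewise.

*Upper bound.* Substituting (3) into Theorem 1 with $M=\Pi$ gives
$$\|Y\|_A^2\le\langle\Pi Y,W\rangle_T+B\le\|Y\|_A\|W\|_{A^+}+B.$$
Hence $\|Y\|_A\le\|W\|_{A^+}+\sqrt B$. The estimate (4) follows from
$$\|D^TY\|_T\le\sqrt\chi\,\|Y\|_A,\qquad\sqrt\chi\,\|W\|_{A^+}\le\rho_0\|D^TW\|_T.\tag{12}$$

*Lower bound.* By Lemma 1(b), choose a feasible $q$ with $\Pi[q]=B$. Put $Z=-\frac12\Pi q\Pi$. Then
$$Z\mathbf 1=0,\qquad\operatorname{tr}Z=B,\qquad Z_{ii}+Z_{jj}-2Z_{ij}=q_{ij}.$$
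Let $\phi$ be a unit eigenvector of $L$ whose eigenvalue $\lambda_m$ attains $\chi$. We claim that there are vectors $a_e$, orthogonal to both $\mathbf 1$ and $D_e$, such that
$$Z=B\phi\phi^T+\sum_{e\in\mathcal E}\operatorname{sym}(D_ea_e^T).\tag{13}$$

Indeed, let $X$ be symmetric with $X\mathbf 1=0$, and suppose it is orthogonal to every such sum in the trace inner product. Then each $D_e$ is an eigenvector of $X$. The columns of two edges that share a node are not orthogonal, so they have the same eigenvalue. Since $\mathcal G$ is connected, $X$ is a multiple of $\Pi$. The sums therefore fill the space of traceless symmetric matrices that annihilate $\mathbf 1$, which proves (13).

For $0<\tau<1/p$, split $[0,1)$ into intervals $I_e$ of length $\tau$, one for each edge, and a remainder $I_0$.

- On $I_0$, let $\Psi=\alpha I$ and $\eta=\sqrt{B/(\gamma+\alpha\lambda_m)}\,\phi$.
- On $I_e$, raise the gain of edge $e$ alone to $\alpha+1/(2\tau^2)$, and let $\eta=a_e+\tau D_e$.

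Set $\xi=-(\gamma I+D\Psi D^T)\eta$. On $I_0$ we have $-\xi=A\eta$. On $I_e$ we have $D_e^T\eta=2\tau$, so $-\xi=A\eta+D_e/\tau$. By (13), as $\tau\to0$,
$$-\int_0^1\operatorname{sym}(\xi\eta^T)\,dt=Z+O(\tau),\qquad\int_0^1|D^T\eta|^2dt=\chi B+O(\tau).$$
Thus $-\langle\xi_i-\xi_j,\eta_i-\eta_j\rangle\le q_{ij}+c\tau$ for some $c\ge0$ independent of $\tau$. By Lemma 1(c), this array becomes feasible once $\xi$ and $\eta$ are divided by $\sqrt{1+c\tau/b_{\min}}$.

Apply Lemma 3 to the rescaled signals and extend $\Psi$ periodically. The resulting trajectories solve (3) with $W=0$, and
$$\|D^TY\|_N^2=\theta^2\big(\chi B+O(\tau)\big).$$
Letting $\tau\to0$ and $\theta\to1$ gives $\varepsilon_*^2\ge\chi B$. The bounds in terms of $R$ follow from Theorem 2.

*Static couplings.* On $I_0$, the value $D_e^T\eta$ does not depend on $\tau$. On $I_{e'}$ with $e'\ne e$, it equals $D_e^Ta_{e'}+\tau D_e^TD_{e'}$, where $|D_e^TD_{e'}|\le1$. For small $\tau$, therefore, $|D_e^T\eta|=2\tau$ holds only on $I_e$.

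Along the constructed solution, each edge difference takes finitely many values, and before time $N$ the gain is raised exactly when its modulus equals one particular nonzero value. After time $N$ the signals vanish. A smooth odd function $\vartheta_e$ with $\alpha\le\vartheta_e(s)/s\le\alpha+1/(2\tau^2)$ thus reproduces the same solution. ∎

The lower bound uses both nonlinear subsystems and widely varying gains. If either is removed, a bound in terms of the total bias and the spectral gap holds.

**Proposition 1.** Consider (3) with admissible subsystems.

(a) If all $H_i$ are affine, then (4) holds with $\rho=\rho_0$ and $\varepsilon^2=\chi b_\Sigma/\lambda_2$.

(b) Suppose that $\Psi(t)\preccurlyeq\bar\alpha I$, and let $\nu=\max_{m\ge2}(\gamma+\bar\alpha\lambda_m)/(\gamma+\alpha\lambda_m)$. Then (4) holds with $\rho=2\rho_0$ and $\varepsilon^2=4\sqrt\nu\,\chi b_\Sigma/\lambda_2$.

*Proof.* (a) Take $\kappa=k+\gamma$. By Assumption 2 and the case $i=j$ of Assumption 1, the waves of $H_i$ are related by an affine map $z=\Lambda_ix+s_i$ defined on all of $\mathbf L_{2e}$. On an edge,
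$$\|(\Lambda_i-\Lambda_j)x+s_i-s_j\|_T^2\le4\kappa b_{ij}$$
for all $x$ and $T$. Hence all the $\Lambda_i$ equal one linear map $\Lambda$.

Let $\hat s_m$ be the coordinates of $(s_i)$ in an orthonormal eigenbasis of $L$. Fix $T$ and put
$$Q_m=\sup_x\big(\|\Lambda x+\hat s_m\|_T^2-\|x\|_T^2\big)\ge0.$$
The coordinates of $(x_i)$ in this basis can be chosen independently. So $L[q]\le b_\Sigma$ and (2) give $\sum_{m\ge2}\lambda_mQ_m\le4\kappa b_\Sigma$. Every deficit array therefore satisfies
$$4\kappa\,\Pi[q]\le\sum_{m\ge2}Q_m\le4\kappa b_\Sigma/\lambda_2.$$
Now repeat the upper bound of Theorem 3 with $b_\Sigma/\lambda_2$ in place of $B$.

(b) Take a copy of $\mathcal G$ with all conductances equal to $s=2\sqrt\nu/\lambda_2$, and join each of its vertices to the corresponding terminal by a unit link. This circuit has cost $sb_\Sigma$ and Kron reduction $K=\Pi-G$, where $G=\Pi(I+sL)^{-1}$.

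Let $A_t=\gamma\Pi+D\Psi(t)D^T$, so that $A\preccurlyeq A_t\preccurlyeq\nu A$. Lemma 2 gives
$$\langle KY,A_tY\rangle_T\le\langle KY,W\rangle_T+sb_\Sigma.$$
For $y\in\mathbb R^n$ write $|y|_A^2=y^TAy$. Since $G$ commutes with $A$,
$$|Gy|_{A_t}\le\frac{\sqrt\nu}{1+s\lambda_2}|y|_A\le\tfrac12|y|_{A_t}.$$
Hence $y^TKA_ty\ge\frac12|y|_{A_t}^2\ge\frac12|y|_A^2$. Also $|Ky|_A\le|y|_A$. It follows that $\|Y\|_A\le2\|W\|_{A^+}+\sqrt{2sb_\Sigma}$, and (12) completes the proof. ∎

**Corollary 1.** Fix $\gamma$, $\alpha$, $\Delta$ and $\lambda>0$ with $\gamma+\alpha\lambda>0$. Consider graphs with degrees at most $\Delta$, with $\lambda_2\ge\lambda$ and with unit biases. Then
$$\varepsilon_*=\Theta(\sqrt n\log n).$$
For affine subsystems, or for gains in a fixed interval $[\alpha,\bar\alpha]$, the worst-case residual is $O(\sqrt n)$.

*Proof.* Since $\lambda\le\lambda_m\le2\Delta$ for $m\ge2$, we have $\chi=\Theta(1)$, and $\nu=O(1)$ for fixed $\bar\alpha$. By the degree bound, at least half of the nodes are at distance $\Omega(\log n)$ from any given node. A degree bound and a spectral gap imply diameter $O(\log n)$ (Alon and Milman, 1985). Thus $R=\Theta(\sqrt n\log n)$, while $b_\Sigma/\lambda_2=O(n)$. Apply Theorem 3 and Proposition 1. ∎

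**Remark 2.** The contrast between distances and spectra on expanders is familiar from metric embeddings (Linial et al., 1995). Theorem 2, however, depends on the Kron reduction being uniform entry by entry. On these graphs, the circuit of Proposition 1(b) with a large fixed $s$ approximates $\Pi$ in spectral norm to any fixed accuracy at cost $O(n)$. Realising $\Pi$ exactly costs $\Theta(n\log^2n)$.

**Remark 3.** The subsystems that approach $\varepsilon_*$ are time-varying and have memory, and the upper gains used grow as $\varepsilon_*$ is approached. The upper bound of Theorem 3 covers time-invariant subsystems and constant gains, but we do not claim that it is sharp for those smaller classes.

## 4. Conclusion

For well-posed subsystems that are incrementally output-feedback passive without bias, gap inequalities with positive edge biases propagate through a network exactly by Kron reduction. This determines the worst-case consensus residual under time-varying or sector-bounded couplings with a prescribed, sufficiently large lower gain. On every connected graph that residual lies within a factor of 17 of $\sqrt\chi\,R$, where $R$ is computed from shortest paths. Its sharp dependence on a prescribed upper gain, and its value for constant unequal gains, remain open.
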